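# The Error Floor of LoRA: Sharp Exponents for Gradient Flow in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2025) showed that when Low-Rank Adaptation (LoRA) is applied to both factors of a matrix factorization, gradient flow from initialization scale $\alpha$ fits an aligned rank-one update up to a loss $\alpha^{c}$ in time $O(\log(1/\alpha))$. We determine the best possible exponent $c$, for every LoRA rank, by proving matching upper and lower bounds. Let $\delta$ be the ratio of the two pre-trained singular values along the update. The exponent is $8-4\delta$ if $\delta\le1$. If $\delta>1$, it is $6-2/\delta$ or $4-2/\delta$, according to whether or not the first factor is injective. In all cases the loss stays at this level for a time polynomial in $1/\alpha$. We also show that an arbitrarily small random perturbation of spectral initialization brings the plateau back. Finally, without the alignment assumption the optimal exponent for $\delta<1$ drops to $4-4\delta$, which can be arbitrarily close to zero.

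## 1 INTRODUCTION

LoRA (Hu et al., 2022) fine-tunes a model by adding a trainable product $B_iA_i$ to each frozen weight $W_i$, starting from $B_i=0$ and a random $A_i$. Xu et al. (2025) analyzed it under gradient flow (GF) for matrix factorization (MF), the simplest model in which two adapters interact. Their Theorem 3.1 concerns a rank-one update along a pre-trained singular direction. It gives a loss of at most $2\alpha^{c_3}$ after time $O(\log(1/\alpha))$, for an unspecified $c_3>0$.

In their simulations the loss levels off at a height that depends on $\alpha$, and this motivates their spectral initialization. Their theorem, however, is only an upper bound. It does not say whether a floor exists, how high it is, or how long it lasts.

**Contributions.** We answer these questions.

1. We find the exact order of the floor and prove that it lasts for polynomial time (Theorem 3.1). The result includes balanced pre-training, which Xu et al. exclude. It also shows that the two unbalanced regimes, which they treat as symmetric, have different exponents. For $\delta<1$ we determine the whole tail of the loss curve, which has the form $\alpha^{8-4\delta}\exp(-\Theta(\alpha^2t))$.
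2. We show that the fast rate of spectral initialization is unstable. A perturbation of size $\beta$ creates a plateau that lasts for time $\Omega(\beta^{-2})$ (Theorem 4.1).
3. We remove the alignment assumption for $\delta<1$, and show by a $2\times2$ example that this costs exactly four powers of $\alpha$ (Theorem 4.2).

### 1.1 Related Work

**Theory of LoRA.** The closest work is Xu et al. (2025). Their Claim 3.2 and Theorem 3.2 bound the floor by a misalignment term of order $\alpha^{(1+\delta)/(3+\delta)}$ for $\delta<1$. That exponent is below $1/2$, whereas the true one exceeds $4$. We take two ideas from them: spectral initialization gives scalar dynamics, and one adapter outgrows the other. Our proofs do not use their estimates. Rushka and Klabjan (2026) study GF for a single adapter. Castin et al. (2026) bound the conditioning of minimizers when one layer is adapted. Hayou et al. (2024) show that it matters which LoRA factor starts at zero. We know of no earlier lower bound on the floor for two adapters.

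**Slow Convergence in Overparametrized MF.** Stöger and Soltanolkotabi (2021) and Soltanolkotabi et al. (2023) bound the early-stopping error of matrix sensing by a power of the initialization scale. Xiong et al. (2024) prove a rate $\exp(-\Omega(\alpha^2t))$ for one asymmetric product with excess rank, and give an example in which it cannot be improved. The time scale $\alpha^{-2}$ is therefore known in their setting, where it disappears at the exact rank. Here it appears even at LoRA rank one, and the height of the plateau is set by the competition between two adapters.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. The letters $C$ and $k$ denote large and small positive constants that may change from line to line. They, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the problem instance, the LoRA rank and the failure probability. The notation $o(\cdot)$ refers to $\alpha\to0$. Differential inequalities for norms are meant almost everywhere.

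## 2 PRELIMINARIES

Let $Y_{\rm pre}=W_2W_1$, with $W_2\in\mathbb R^{m\times h}$ and $W_1\in\mathbb R^{h\times n}$. The update is $\Delta Y=\sigma uv^\top$, where $\sigma>0$ and $u,v$ are unit vectors. The LoRA weights $\theta=(A_1,B_1,A_2,B_2)$ have inner dimension $r\ge1$, and

$$M_i=W_i+B_iA_i,\qquad E=Y_{\rm pre}+\Delta Y-M_2M_1,\qquad L=\tfrac12|E|^2. \tag{1}$$

**Gradient Flow and Initialization.** The flow $\dot\theta=-\nabla L$ reads

$$\dot B_1=M_2^\top EA_1^\top,\quad \dot A_1=B_1^\top M_2^\top E,\quad \dot B_2=EM_1^\top A_2^\top,\quad \dot A_2=B_2^\top EM_1^\top. \tag{2}$$

We set $B_i(0)=0$ and draw the entries of $A_i(0)$ independently from $\mathcal N(0,\alpha^2)$. Put

$$s_1=|W_1v|,\qquad s_2=|W_2^\top u|,\qquad \delta=s_1/s_2 .$$

**Assumption 2.1.** There are singular value decompositions $W_2=U_Y\Sigma_{W_2}G^\top$ and $W_1=G\Sigma_{W_1}V_Y^\top$ with the same orthogonal matrix $G$.

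**Assumption 2.2.** The vectors $u$ and $v$ are corresponding columns of $U_Y$ and $V_Y$. Moreover, $s_1,s_2>0$ and $\operatorname{rank}Y_{\rm pre}\ge2$.

Apart from the last two nondegeneracy conditions, these are the assumptions of Xu et al. (2025), and $\delta$ is their $\delta_w$. We write $g$ for the column of $G$ that corresponds to $u$ and $v$.

### 2.1 Challenges in Proving a Lower Bound

**The Floor Is a Higher-Order Effect.** The random initialization leaves components of size $\alpha$ in the wrong directions. In most cases GF quickly cancels their first-order effect on $E$. What remains is at most of order $\alpha^2$, so the flow must be followed to high accuracy through its escape from the saddle.

**Possible Cancellations.** The remaining residual is a sum of three terms with different signs, built from the solution of a time-dependent linear system. We need to show that they do not cancel.

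## 3 ERROR FLOOR UNDER SMALL INITIALIZATION

### 3.1 Main Theorem

Define a height exponent $\kappa$ and a duration exponent $\nu$ as follows.

| Case | Condition | $\kappa$ | $\nu$ |
|---|---|---|---|
| I | $\delta<1$ | $8-4\delta$ | $2$ |
| II | $\delta=1$ | $4$ | $2$ |
| III | $\delta>1$, $\ker W_1=0$ | $6-2/\delta$ | $2$ |
| IV | $\delta>1$, $\ker W_1\ne0$ | $4-2/\delta$ | $2-2/\delta$ |

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and fix $r\ge1$ and $\varepsilon\in(0,1)$. There are $k,C,\alpha^*>0$ such that for each $0<\alpha\le\alpha^*$, the following hold with probability at least $1-\varepsilon$.*

1. *Upper bound: $L(t)\le C\alpha^\kappa$ for all $t\ge C\log(1/\alpha)$.*
2. *Lower bound: $L(t)\ge k\alpha^\kappa$ for all $t\le k\alpha^{-\nu}$.*
3. *Leaving the plateau: in Cases I and III, for all $t\ge C\log(1/\alpha)$,*
$$k\alpha^\kappa\exp(-C\alpha^2t)\le L(t)\le C\alpha^\kappa\exp(-k\alpha^2t).$$

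The proof is in Appendices B and C.

**Interpretation of the Exponent.** The bound of Xu et al. holds for every $c_3<\kappa$. It fails for every $c_3>\kappa$, even if the training time is raised to $k\alpha^{-\nu}$. In Cases I and III, gaining any fixed additional power of $\alpha$ takes time $\Theta(\alpha^{-2}\log(1/\alpha))$. A smaller initialization thus lowers the plateau but slows all later progress.

**Asymmetry Between the Layers.** The exponent is not invariant under $\delta\mapsto1/\delta$. Transposing (1) exchanges the layers, but it also exchanges the zero factor and the random factor of each adapter.

### 3.2 Proof Strategy of Fitting Phase

By Lemma A.3 we may assume that $W_2$ has full row rank. In singular coordinates that start with $u,g,v$, write

$$W_i=\begin{pmatrix}s_i&0\\0&\Sigma_i\end{pmatrix},\quad A_1=(\mathbf a\ \ P),\quad B_1=\begin{pmatrix}\mathbf b^\top\\Q\end{pmatrix},\quad A_2=(\mathbf c\ \ R),\quad B_2=\begin{pmatrix}\mathbf d^\top\\S\end{pmatrix}.$$

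We call $\xi=(\mathbf a,\mathbf b,\mathbf c,\mathbf d)$ the *core* and $\zeta=(P,Q,R,S)$ the *transverse part*. Let $\mu_1=s_1+\mathbf b^\top\mathbf a$, $\mu_2=s_2+\mathbf d^\top\mathbf c$ and $e=\sigma+s_1s_2-\mu_1\mu_2$. The blocks of $E$ are

$$\begin{aligned}
E_{11}&=e-\mathbf d^\top RQ\mathbf a,\\
E_{12}&=-\mu_2\mathbf b^\top P-\mathbf d^\top R(\Sigma_1+QP),\\
E_{21}&=-\mu_1S\mathbf c-(\Sigma_2+SR)Q\mathbf a,\\
E_{22}&=-S\mathbf c\mathbf b^\top P-\Sigma_2QP-SR\Sigma_1-SRQP.
\end{aligned}\tag{3}$$

Let $\iota$ be the first basis vector of $\mathbb R^r$. Again by Lemma A.3, we may assume that $\mathbf a(0)$ and $\mathbf c(0)$ are positive multiples of $\iota$.

We compare GF with a *reference flow* $\bar\theta=(\bar\xi,\bar\zeta)$ that has the same initial value. Its core follows the GF of $e^2/2$. Thus $\bar\xi=(a\iota,b\iota,c\iota,d\iota)$, where

$$\dot a=\mu_2eb,\qquad \dot b=\mu_2ea,\qquad \dot c=\mu_1ed,\qquad \dot d=\mu_1ec. \tag{4}$$

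Its transverse part follows the GF of $L_2(\bar\xi(t),\cdot)$, where $L_2$ is the part of $L$ that is quadratic in $\zeta$. Put $p=P^\top\iota$, $q=Q\iota$, $\rho=R^\top\iota$, $w=S\iota$ and

$$x=-\mu_2bp-d\,\Sigma_1^\top\rho,\qquad y=-\mu_1cw-a\Sigma_2q,\qquad \gamma=ead.$$

By (3), $L_2(\bar\xi,\zeta)=\frac12|x|^2+\frac12|y|^2-\gamma\rho^\top q$. Hence

$$\dot p=\mu_2bx,\quad \dot\rho=d\,\Sigma_1x+\gamma q,\quad \dot q=a\Sigma_2^\top y+\gamma\rho,\quad \dot w=\mu_1cy, \tag{5}$$

and all other entries of $\bar\zeta$ are constant.

Let $s=\max(s_1,s_2)$. The two adapters grow to sizes

$$\eta_1=\alpha^{1-s_2/s},\qquad \eta_2=\alpha^{1-s_1/s},$$

at least one of which equals $1$. In Cases I–III, the quantities $e,x,y$ tend to zero. In the limit we therefore have $\Sigma_2q=-\mu_1cw/a$, $\Sigma_1^\top\rho=-\mu_2bp/d$ and $\mu_1cd+\mu_2ab-abcd=\sigma$. The three quadratic terms of $E_{22}$ then combine into one:

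$$Z:=-bc\,wp^\top-\Sigma_2qp^\top-w\rho^\top\Sigma_1=\frac{\sigma}{ad}\,wp^\top\qquad(t=\infty). \tag{6}$$

A change of signs makes (5) preserve nonnegativity, and this gives lower bounds on $w$ and $p$. The result is $|Z|\asymp\alpha^2\eta_1\eta_2^2=\alpha^{\kappa/2}$.

This residual needs both adapters. If $A_2(0)=0$, then $A_2$, $B_2$ and $Q$ stay zero, and $E_{22}$ vanishes identically.

### 3.3 Proof Strategy of Plateau Phase

Near the limit of the reference flow, the first row and column of $E$ relax at a constant rate. The Jacobian of $E_{22}$ is only $O(\alpha)$, so this block changes at rate $O(\alpha^2)$. In Cases I and III we prove a matching Polyak–Łojasiewicz (PL) inequality.

Case IV has a different obstruction. The error in $E_{12}$ on $\ker W_1$ can be removed only through the first adapter, which has size $\eta_1\ll1$. That error has size $\alpha\eta_1$ and persists for time $\Omega(\eta_1^{-2})$.

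## 4 ERROR FLOOR UNDER PERTURBED SPECTRAL INITIALIZATION AND MISALIGNMENT

**Perturbed Spectral Initialization.** Keep the variance $\alpha^2$ for $\mathbf a(0)$ and $\mathbf c(0)$, but give the entries of $P(0)$ and $R(0)$ variance $\beta^2$. The choice $\beta=\alpha$ is the standard initialization. For $r=1$, the choice $\beta=0$ is the spectral initialization of Xu et al. It follows (4) exactly and converges at a rate bounded below independently of $\alpha$.

**Theorem 4.1.** *In Cases I–III, Theorem 3.1 holds uniformly over $0<\beta\le\alpha\le\alpha^*$ after the following replacements. The height $\alpha^\kappa$ becomes $\beta^4\alpha^{\kappa-4}$, the duration $\alpha^{-2}$ becomes $\beta^{-2}$, the rate $\alpha^2$ becomes $\beta^2$, and $\log(1/\alpha)$ becomes $\log(1/\beta)$.*

In Cases I and III, the asymptotic rate therefore tends to zero as $\beta\downarrow0$, although it is of constant order at $\beta=0$.

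**Misaligned Updates.** We now drop Assumptions 2.1 and 2.2.

**Theorem 4.2.** *Suppose only that $u$ lies in the column space of $W_2$ and that $0<\delta<1$. Fix $r\geq 1$ and $\varepsilon\in(0,1)$. For each sufficiently small $\alpha$, with probability at least $1-\varepsilon$,*
$$L(t)\le C\alpha^{4-4\delta}\quad\text{for all }t\ge C\log(1/\alpha).$$
*The exponent is optimal. For every $\omega>0$, the instance*
$$W_2=\begin{pmatrix}1&0\\-\omega&1\end{pmatrix},\qquad W_1=\delta I_2,\qquad \Delta Y=\begin{pmatrix}1&0\\0&0\end{pmatrix} \tag{7}$$
*satisfies $L(t)\ge k\alpha^{4-4\delta}$ for all $t\le k\alpha^{-(2-2\delta)}$, with probability at least $1-\varepsilon$.*

The proof is in Appendix D. Instance (7) satisfies Assumption 2.1. At $\omega=0$ it also satisfies Assumption 2.2 and has exponent $8-4\delta$. Any fixed $\omega>0$ lowers the exponent by four. Letting $\delta\uparrow1$ shows that no positive exponent holds for all misaligned instances, even well-conditioned ones.

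## 5 CONCLUSION

We determined the optimal exponent in the small-initialization guarantee for LoRA with a rank-one update in MF. Our constants are not uniform in the dimensions. In Cases II and IV and in Theorem 4.2, the height of the plateau is sharp, but we bound its duration only from below. We have not determined the exponent for updates of higher rank.

# Supplementary Materials

## A Preliminary Lemmas

The first two lemmas are classical. The first is the argument of Polyak and Łojasiewicz. The second is the basic fact about cooperative systems (see Smith, 1995).

**Lemma A.1.** *For $t\ge t'$, GF satisfies $|\theta(t)-\theta(t')|\le\sqrt{(t-t')L(t')}$. In particular, it exists for all time. If $|\nabla L|^2\ge\lambda L$ on $[t',t]$, then*
$$L(t)\le L(t')\exp(-\lambda(t-t')),\qquad |\theta(t)-\theta(t')|\le2\sqrt{L(t')/\lambda}.$$

*Proof.* The first bound follows from $\dot L=-|\dot\theta|^2$ and Cauchy–Schwarz. Under the extra hypothesis, $\dot L\le-\lambda L$ and $-\frac{d}{dt}\sqrt L\ge\frac12\sqrt\lambda\,|\dot\theta|$. ∎

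**Lemma A.2.** *If $D(t)$ is continuous with nonnegative off-diagonal entries, then $\dot z=D(t)z$ preserves entrywise nonnegativity.*

*Proof.* On a compact interval, $\exp(\Lambda t)z$ solves a system with a nonnegative matrix when $\Lambda$ is large. Its Picard iterates are nonnegative. ∎

**Lemma A.3.** *If $u$ lies in the column space of $W_2$, we may assume that $W_2$ has full row rank. We may also assume that $A_1(0)v$ and $A_2(0)g$ are positive multiples of $\iota$, without changing the law or independence of the other initial entries.*

*Proof.* If the columns of $B_2$ lie in the column space of $W_2$, then so do those of $E$ and $\dot B_2$. This holds at $t=0$, so we can restrict the output space. Next, (2) and $L$ are preserved by $(A_i,B_i)\mapsto(O_iA_i,B_iO_i^\top)$ for orthogonal $O_i$. Choose $O_1$ as a function of $A_1(0)v$ and $O_2$ as a function of $A_2(0)g$, and use the rotation invariance of the remaining Gaussian columns. ∎

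## B Analysis of the Reference Flow

We prove Theorems 3.1 and 4.1 together. Thus $0<\beta\le\alpha$, with $\beta=\alpha$ in Case IV. Outside an event of probability $\varepsilon/3$,

$$a(0)\asymp c(0)\asymp\alpha,\qquad |\zeta(0)|\lesssim\beta. \tag{8}$$

We assume (8) throughout Appendices B and C. In this appendix all variables belong to the reference flow. Let

$$\tau(t)=\int_0^te,\qquad K=\mu_2^2(a^2+b^2)+\mu_1^2(c^2+d^2).$$

**Lemma B.1.** *The residual $e$ is positive and reaches $\sigma/2$ at a time $t_0\lesssim\log(1/\alpha)$. Moreover:*

1. *The functions $a\ge b\ge0$ and $c\ge d\ge0$ are nondecreasing and $O(1)$, and $\int_0^\infty e(a+c)\lesssim1$.*
2. *We have $a\asymp\alpha\exp(s_2\tau)$ and $c\asymp\alpha\exp(s_1\tau)$.*
3. *We have $\int_0^{t_0}K=\log2$, and $e\lesssim\exp(-k(t-t_0))$ for $t\ge t_0$.*
4. *Whenever $\tau(t)\ge\tau(t_0)-1$, we have $a\asymp b\asymp\eta_1$ and $c\asymp d\asymp\eta_2$.*

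*Proof.* From (4), $\dot e=-Ke$, so $e>0$. Also,

$$(a,b)=a(0)(\cosh\varphi_1,\sinh\varphi_1),\qquad (c,d)=c(0)(\cosh\varphi_2,\sinh\varphi_2),$$

where $\dot\varphi_1=\mu_2e$, $\dot\varphi_2=\mu_1e$ and $\varphi_i(0)=0$. This gives the signs and the monotonicity. Boundedness follows from

$$\sigma-e=s_2ab+s_1cd+abcd. \tag{9}$$

The inequalities $\dot b\ge s_2ea$ and $\dot d\ge s_1ec$ give the integral in part 1. Hence $\varphi_1=s_2\tau+O(1)$ and $\varphi_2=s_1\tau+O(1)$, which proves part 2.

Since $K\ge s_2^2a(0)^2$, the time $t_0$ is finite, and $\int_0^{t_0}K=\log2$. For $t\ge t_0$, (9) gives $a+c\asymp1$. Therefore $K\gtrsim1$, which proves part 3. By part 2, it also follows that $s\tau(t)=\log(1/\alpha)+O(1)$ for $t\ge t_0$. This gives part 4. Finally, $t_0\le2\tau(t_0)/\sigma$. ∎

**Lemma B.2.** *We have $|\bar\zeta|\lesssim\beta$ and $\int_0^\infty\gamma\lesssim\eta_1\eta_2$. Moreover,*
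$$\int_0^\infty|y|\lesssim\beta\eta_1\eta_2,\qquad |y(t)|\lesssim\beta\eta_1\eta_2\exp(-k(t-t_0))\quad(t\ge t_0).$$
*In Cases I–III, the same two bounds hold for $x$, with $\beta$ in place of $\beta\eta_1\eta_2$. In Case IV they hold in this form for the component of $x$ orthogonal to $\ker\Sigma_1$.*

*Proof.* Since $\frac{d}{dt}(ac)\ge s_1\gamma$, we have $\int\gamma\lesssim\eta_1\eta_2$. From (5),

$$\tfrac12\tfrac{d}{dt}|(p,\rho)|^2=-|x|^2+\gamma\rho^\top q,\qquad \tfrac12\tfrac{d}{dt}|(q,w)|^2=-|y|^2+\gamma\rho^\top q.$$

Adding these and applying Grönwall's inequality gives $|\bar\zeta|\lesssim\beta$. As $q(0)=0$ and $w(0)=0$, the second identity then gives $|(q,w)|\le\int\gamma|\rho|\lesssim\beta\eta_1\eta_2$.

It follows that $|x|\lesssim\beta(a+c)$ and $|y|\lesssim\beta\eta_1\eta_2(a+c)$. On $[0,t_0]$ we have $e\ge\sigma/2$, so $\int_0^{t_0}(a+c)\lesssim1$. This bounds both integrals up to time $t_0$.

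All derivatives in (4) are $O(e)$, so

$$\begin{aligned}
\dot x&=-D_xx+O(\beta e),& D_x&=\mu_2^2b^2I+d^2\Sigma_1^\top\Sigma_1,\\
\dot y&=-D_yy+O(\beta\eta_1\eta_2e),& D_y&=\mu_1^2c^2I+a^2\Sigma_2\Sigma_2^\top.
\end{aligned}$$

Let $t\ge t_0$. Then $D_y\succeq kI$, because $\Sigma_2$ has full row rank. In Cases I and II, $b\asymp1$, so $D_x\succeq kI$. In Cases III and IV, $d\asymp1$, so $D_x\succeq kI$ on the invariant subspace $(\ker\Sigma_1)^\perp$. In Case III this is the whole space. The exponential decay of $e$ completes the proof. ∎

In Cases I–III, it follows that $\bar\theta$ has a limit $\theta^*$ at which $e,x,y$ vanish, and

$$|\bar\theta(t)-\theta^*|\lesssim\exp(-k(t-t_0))\qquad(t\ge t_0). \tag{10}$$

So (6) holds, and $E_{22}(\theta^*)=Z+O(\beta^4)$. Define

$$H=\beta^2\eta_1\eta_2^2,\qquad\text{so that}\qquad H^2=\beta^4\alpha^{\kappa-4}.$$

**Lemma B.3.** *In Cases I–III, $|Z|\asymp H$ outside a further event of probability $\varepsilon/3$.*

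*Proof.* By (6) and Lemma B.1, it suffices to show that

$$|p(\infty)|\asymp\beta\eta_2,\qquad |w(\infty)|\asymp\beta\eta_1^2\eta_2^2. \tag{11}$$

*Upper bounds.* The relation $x(\infty)=0$ and the bound $|\bar\zeta|\lesssim\beta$ give $|p(\infty)|\lesssim\beta\min(1,\eta_2/\eta_1)$. Integrating $\dot w=\mu_1cy$ gives $|w(\infty)|\lesssim\beta\eta_1\eta_2^2$. The relation $y(\infty)=0$ gives $|w(\infty)|\lesssim(\eta_1/\eta_2)|q(\infty)|\lesssim\beta\eta_1^2$. Since $\max(\eta_1,\eta_2)=1$, these imply the upper bounds in (11).

*Lower bounds.* Since $\operatorname{rank}Y_{\rm pre}\ge2$, we can order the coordinates so that the $(1,1)$ entries $\lambda_1$ of $\Sigma_1$ and $\lambda_2$ of $\Sigma_2$ are positive. The other entries in their first rows and columns vanish. The first coordinates in (5) therefore form a closed system. Put

$$z=(-p_1,\rho_1,q_1,-w_1),\qquad (\ell_1,\ell_2,\ell_3,\ell_4)=(\mu_2b,\lambda_1d,\lambda_2a,\mu_1c).$$

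Then

$$\dot z=\begin{pmatrix}-\ell_1^2&\ell_1\ell_2&0&0\\ \ell_1\ell_2&-\ell_2^2&\gamma&0\\0&\gamma&-\ell_3^2&\ell_3\ell_4\\0&0&\ell_3\ell_4&-\ell_4^2\end{pmatrix}z.$$

Consider first the solution with $z(0)=(1,1,0,0)$. It is nonnegative by Lemma A.2. Hence $\dot z_i\ge-\ell_i^2z_i\geq-CKz_i$, and Lemma B.1(3) gives $z_1,z_2\gtrsim1$ on $[0,t_0]$.

Define $\Phi=\ell_2z_1+\ell_1z_2$ and $\Psi=\ell_4z_3+\ell_3z_4$. The $\ell_i$ are nondecreasing, so

$$\dot\Phi=\dot\ell_2z_1+\dot\ell_1z_2+\ell_1\gamma z_3\ge0,\qquad \dot\Psi=\dot\ell_4z_3+\dot\ell_3z_4+\ell_4\gamma z_2\ge\ell_4\gamma z_2.$$

Using Lemma B.1(4) and $d\tau=e\,dt$, we obtain

$$\Phi(\infty)\ge\Phi(t_0)\gtrsim1,\qquad \Psi(\infty)\gtrsim\int_0^{t_0}e\,acd\;dt\gtrsim\eta_1\eta_2^2.$$

By linearity, Lemma B.2 applies to this solution as well. In the limit, therefore, $\ell_1z_1=\ell_2z_2$ and $\ell_3z_3=\ell_4z_4$. Thus, at $t=\infty$,

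$$z_1=\frac{\ell_2\Phi}{\ell_1^2+\ell_2^2}\gtrsim\eta_2,\qquad z_4=\frac{\ell_3\Psi}{\ell_3^2+\ell_4^2}\gtrsim\eta_1^2\eta_2^2.$$

Now return to the random initial value, and condition on $a(0)$ and $c(0)$. Then $p_1(\infty)$ and $w_1(\infty)$ are linear forms in two independent $\mathcal N(0,\beta^2)$ variables. We have just bounded the absolute values of these forms at $(1,1)$ from below. By Cauchy–Schwarz, their standard deviations are $\gtrsim\beta\eta_2$ and $\gtrsim\beta\eta_1^2\eta_2^2$. A centered Gaussian is smaller in absolute value than $\varepsilon/6$ times its standard deviation with probability at most $\varepsilon/6$. This proves (11). ∎

## C Proof of Theorems 3.1 and 4.1

### C.1 Proof of Fitting Phase

**Lemma C.1.** *For $0\le t\le\beta^{-1/4}$, we have $|\xi-\bar\xi|\lesssim\beta^2t$ and $|\zeta-\bar\zeta|\lesssim\beta^3(1+t)^2$.*

*Proof.* We argue up to the first time that either difference reaches $\beta$. By (3), the polynomial $L$ is even in $\xi$ and even in $\zeta$. On bounded sets this implies

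$$\nabla_\xi L=\nabla_\xi(e^2/2)+O(|\xi||\zeta|^2),\qquad \nabla_\zeta L=\nabla_\zeta L_2+O(|\zeta|^3).$$

At $\bar\xi$, the Hessian of $e^2/2$ is $\nabla e\nabla e^\top+e\nabla^2e\succeq-e(s+C|\bar\xi|^2)I$. With $e$ evaluated on the reference flow, Taylor's formula gives

$$\tfrac{d}{dt}|\xi-\bar\xi|\le\big(se+Ce|\bar\xi|^2+C\beta\big)|\xi-\bar\xi|+C\beta^2|\bar\xi|.$$

By Lemma B.1, $\int e|\bar\xi|^2\lesssim1$ and $|\bar\xi|\asymp\alpha\exp(s\tau)\lesssim1$. Hence

$$|\xi-\bar\xi|(t)\lesssim\beta^2\int_0^t\exp\big(s\tau(t)-s\tau(t')\big)\,\alpha\exp(s\tau(t'))\,dt'\lesssim\beta^2t.$$

The Hessian of $L_2(\bar\xi,\cdot)$ is at least $-\gamma I$, so

$$\tfrac{d}{dt}|\zeta-\bar\zeta|\le\gamma|\zeta-\bar\zeta|+C\beta|\xi-\bar\xi|+C\beta^3.$$

Since $\int\gamma\lesssim1$, the second estimate follows. Both estimates are $o(\beta)$ on the stated interval, so neither difference reaches $\beta$. ∎

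### C.2 Proof of Plateau Phase in Cases I–III

Write $f_0=|E_{11}|$, $f_1=|(E_{12},E_{21})|$ and $f_2=|E_{22}|$. By (10), we can choose $T=C\log(1/\beta)$ so that $|\bar\theta(t)-\theta^*|\le\beta^4$ for $t\ge T$. Since $s_1,s_2>0$,

$$\beta^2T^2\lesssim\alpha^2\log^2(1/\alpha)=o(\eta_1\eta_2^2),\qquad\text{that is,}\qquad \beta^4T^2=o(H).$$

Equation (3) and Lemmas B.3 and C.1 now give

$$f_0(T)\lesssim\beta^2T,\qquad f_1(T)\lesssim\beta^3T^2,\qquad f_2(T)=|Z|+O(\beta^4T^2)\asymp H. \tag{12}$$

Let $\mathcal B$ be the ball of radius $k_0\beta$ around $\theta^*$. The constant $k_0\le1$ is fixed in Lemma C.2, and in Case II we take $k_0=1$. Let $J_0,J_1,J_2$ be the Jacobians of $E_{11}$, $(E_{12},E_{21})$ and $E_{22}$. By (3), their $\xi$ and $\zeta$ parts in $\mathcal B$ have sizes

$$J_0=\big(O(1),O(\beta)\big),\qquad J_1=\big(O(\beta),O(1)\big),\qquad J_2=\big(O(\beta^2),O(\beta)\big).$$

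Moreover, $J_0J_0^\top=K(\infty)+O(\beta)$ and $J_1J_1^\top=\operatorname{diag}(D_x(\infty),D_y(\infty))+O(\beta)$. Both are bounded below by a positive constant. The full Jacobian $J$ satisfies $\dot E=-JJ^\top E$. While the flow is in $\mathcal B$, we therefore have

$$\begin{aligned}
\dot f_0&\le-kf_0+C\beta f_1+C\beta^2f_2,\\
\dot f_1&\le-kf_1+C\beta f_0+C\beta f_2,\\
|\dot f_2|&\le C(\beta^2f_0+\beta f_1+\beta^2f_2).
\end{aligned}$$

Set $F=(2C/k)\beta f_0+f_1$ and $\varrho=\beta F/f_2$. With new constants, $\dot F\le-kF+C\beta f_2$, and so

$$\Big|\tfrac{d}{dt}\log f_2\Big|\le C(\varrho+\beta^2),\qquad \dot\varrho\le-k\varrho+C\beta^2+C\varrho(\varrho+\beta^2).$$

By (12), $\varrho(T)=o(1)$. While $\varrho$ is below a small constant, the last term is at most $k\varrho/2$. Thus $\varrho$ never reaches that constant, and

$$\varrho(t)\le\varrho(T)\exp(-k(t-T)/2)+C\beta^2.$$

Integrating the bound on $\log f_2$ gives

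$$\Big|\log\frac{f_2(t)}{f_2(T)}\Big|\le o(1)+C\beta^2(t-T)\qquad\text{while the flow stays in }\mathcal B. \tag{13}$$

Take $T'=T+C\log(1/\beta)$ with $C$ large. By Lemma C.1, the flow is within $o(\beta)$ of $\theta^*$ on $[T,T']$. At time $T'$ we have $\varrho\lesssim\beta^2$, so $f_0+f_1\lesssim f_2$ and $L(T')\asymp H^2$. Since $L$ is nonincreasing, part 1 follows.

Since $H\le\beta^2$, Lemma A.1 keeps the flow in $\mathcal B$ until time $k\beta^{-2}$. Part 2 follows from (13) and the monotonicity of $L$.

### C.3 Proof of Part 3

**Lemma C.2.** *In Cases I and III, if $k_0$ is small enough, then $|\nabla L|^2\gtrsim\beta^2L$ throughout $\mathcal B$, outside a further event of probability $\varepsilon/3$.*

*Proof.* The bounds on the Jacobians give

$$f_0+f_1\lesssim|\nabla L|+\beta f_2. \tag{14}$$

It therefore suffices to show that $\beta f_2\lesssim|\nabla L|$.

Write $E=\Delta Y-XN$, where

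$$X=(M_2B_1\ \ B_2),\qquad N=\begin{pmatrix}A_1\\A_2W_1\end{pmatrix}=\begin{pmatrix}\mathbf a&P\\s_1\mathbf c&R\Sigma_1\end{pmatrix}.$$

In $\mathcal B$ we have $M_2M_2^\top\succeq kI$. The formulas for $\dot B_1$ and $\dot B_2$ in (2) then give $|EN^\top|\lesssim|\nabla L|$.

Move the leading row of the larger adapter to the top of $N$. This is row $1$ in Case I and row $r+1$ in Case III. Permute the columns of $X$ accordingly. Then

$$N=\begin{pmatrix}N_0&\pi^\top\\N'&\Gamma\end{pmatrix},\qquad X=\begin{pmatrix}\chi_0&\chi^\top\\X_0&X'\end{pmatrix}.$$

Here the scalars $N_0$ and $\chi_0$ are $\asymp1$, the vectors $N'$ and $\chi$ are $o(1)$, and $\Gamma$ and $X_0$ are $O(\beta)$.

We claim that every nonzero singular value of $\Gamma$ is $\gtrsim\beta$. The matrix $\Gamma$ is a linear function of $(P,R)$. Let $j$ be its largest possible rank. Some $j\times j$ minor is a nonzero polynomial, so $\Gamma(0)$ has rank $j$ almost surely. The law of $\Gamma(0)/\beta$ is fixed, so the $j$-th singular value of $\Gamma(0)$ is $\gtrsim\beta$ with probability at least $1-\varepsilon/3$.

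Along the reference flow only one row of $\Gamma$ moves, namely $\rho^\top\Sigma_1$ in Case I and $p^\top$ in Case III. By (5) and Lemma B.2, it moves by $O(\beta\eta_2)$ in Case I and by $O(\beta\eta_1)$ in Case III. Each is $o(\beta)$. For small $k_0$, the $j$-th singular value thus remains $\gtrsim\beta$ throughout $\mathcal B$. This proves the claim.

Now eliminate $\pi$ from $E_{12}=-\chi_0\pi^\top-\chi^\top\Gamma$ and $E_{22}=-X_0\pi^\top-X'\Gamma$. This gives $E_{22}=\tilde X\Gamma+O(\beta f_1)$ for some matrix $\tilde X$. By the claim, $|\tilde X\Gamma\Gamma^\top|\gtrsim\beta|\tilde X\Gamma|$, so

$$\beta f_2\lesssim|E_{22}\Gamma^\top|+\beta^2f_1.$$

The lower right block of $EN^\top$ is $E_{21}N'^\top+E_{22}\Gamma^\top$. Together with (14), this gives

$$\beta f_2\lesssim|\nabla L|+o(1)f_1\lesssim|\nabla L|+o(\beta)f_2 .$$

Absorbing the last term proves the lemma. ∎

By Lemmas A.1 and C.2, the flow moves by at most $CH/\beta=o(\beta)$ after time $T'$, as long as it is in $\mathcal B$. Hence it never leaves $\mathcal B$. Lemma A.1 gives the upper bound in part 3, and (13) gives the lower bound. Since $\beta^2T'=o(1)$, we may replace $t-T'$ by $t$ in the exponent.

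### C.4 Proof of Case IV

Here $\beta=\alpha$ and $\eta_1=\alpha^{1-1/\delta}$. Let $\Pi\ne0$ be the orthogonal projection onto $\ker\Sigma_1$. On the reference flow,

$$\Pi x=-\mu_2b\,\Pi p,\qquad \tfrac{d}{dt}\Pi p=-\mu_2^2b^2\,\Pi p.$$

With probability at least $1-\varepsilon/3$, we have $|\Pi p(0)|\gtrsim\alpha$. By Lemmas B.1 and B.2, we can choose $T=C\log(1/\alpha)$ so that $e$, $y$ and $(I-\Pi)x$ are $O(\alpha^2)$ at time $T$. Since $\eta_1^2T=o(1)$, we also have $|\Pi p(T)|\asymp\alpha$. Lemma C.1 and (3) give

$$|E(T)|\lesssim\alpha\eta_1+\alpha^2T\lesssim\alpha\eta_1=\alpha^{\kappa/2},$$

which proves part 1.

For part 2, (3) gives $E_{12}\Pi=-(\mu_2\mathbf b^\top+\mathbf d^\top RQ)P\Pi$. In the ball of radius $k_0\alpha$ around $\bar\theta(T)$, with $k_0$ small, it follows that

$$|E_{12}\Pi|\ge k\eta_1\big(|\Pi p(T)|-k_0\alpha\big)-C\alpha^2\gtrsim\alpha\eta_1.$$

By Lemmas C.1 and A.1, the flow stays in this ball from time $T$ until time $k\eta_1^{-2}=k\alpha^{-\nu}$. This completes the proofs of Theorems 3.1 and 4.1. ∎

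## D Proof of Theorem 4.2

The notation in this appendix is local. By Lemma A.3, assume that $W_2$ has full row rank and that $A_1(0)v=a(0)\iota$. We do not rotate the second adapter. Take $u$ and $v$ as first basis vectors, with complements $u_\perp$ and $v_\perp$, and define the blocks of $E$ accordingly. Put

$$\xi=(A_1v,B_1),\quad P=A_1v_\perp,\quad \psi=(A_2,B_2),\quad \eta=\alpha^{1-\delta},\quad \lambda=\sigma s_2.$$

With probability at least $1-\varepsilon/2$, we have $a(0)\asymp\alpha$ and $|\theta(0)|\lesssim\alpha$. We assume this below.

### D.1 The Reference Flow

Let $\bar\xi=(a\iota,\mathbf b\iota^\top)$ be the solution with $P=0$ and $\psi=0$. Its residual is $\mathbf ev^\top$, where $\mathbf e=\sigma u-aW_2\mathbf b$. It satisfies

$$\dot a=\mathbf b^\top W_2^\top\mathbf e,\qquad \dot{\mathbf b}=aW_2^\top\mathbf e,\qquad \dot{\mathbf e}=-W_2(a^2I+\mathbf b\mathbf b^\top)W_2^\top\mathbf e, \tag{15}$$

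and $a^2-|\mathbf b|^2=a(0)^2$.

Let $\phi(t)=\min\{a(0)\exp(\lambda t),k_1\}$ for a small constant $k_1$, and let $t_1$ be the time at which $\phi$ reaches $k_1$. The system for $(a,\mathbf b)$ consists of a linear part of norm $\lambda$ and cubic terms. For small $k_1$, a continuity argument gives $|\bar\xi|\le2\phi$ on $[0,t_1]$. Duhamel's formula then gives

$$(a,\mathbf b)=a(0)\Big(\cosh\lambda t,\ \frac{W_2^\top u}{s_2}\sinh\lambda t\Big)+O(\phi^3)\qquad(t\le t_1), \tag{16}$$

with an implied constant independent of $k_1$.

Hence $|\mathbf e(t_1)|^2=\sigma^2-\lambda k_1^2/2+O(k_1^4)+o(1)$, which is below $\sigma^2$ by a constant. As $|\mathbf e|$ is nonincreasing, $a^2\ge a|\mathbf b|\gtrsim1$ for $t\ge t_1$. By (15), $|\mathbf e|\lesssim\exp(-k(t-t_1))$ for these times. Since $|\dot{\bar\xi}|\lesssim|\mathbf e||\bar\xi|$, it follows that $|\bar\xi|\lesssim\phi$ for all $t$.

Let $\mathbf m=W_1v+a\mathbf b$. Let $\vartheta=\phi^2$ before $t_1$ and $\vartheta=\exp(-k(t-t_1))$ afterwards. Then $\int\vartheta\lesssim1$ and

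$$|W_2^\top\mathbf e|\le\dot\phi/\phi+C\vartheta,\qquad |\mathbf e||\mathbf m|\le\delta\,\dot\phi/\phi+C\vartheta. \tag{17}$$

Define $\bar\psi$ by $\bar\psi(0)=\psi(0)$ and

$$\dot{\bar B}_2=\mathbf e\mathbf m^\top\bar A_2^\top,\qquad \dot{\bar A}_2=\bar B_2^\top\mathbf e\mathbf m^\top. \tag{18}$$

By (17), $|\bar\psi|\lesssim\eta\phi^\delta$.

### D.2 Proof of the Upper Bound

Let $T=C_0\log(1/\alpha)$. On $[0,T]$, we argue as long as

$$|\xi-\bar\xi|\le\eta\phi,\qquad |P|\le|P(0)|+\eta\phi,\qquad |\psi-\bar\psi|\le\eta\phi^\delta. \tag{19}$$

These imply $|(A_1,B_1)|\lesssim\phi$ and $|P|+|\psi|\lesssim\eta$. Decompose

$$L=\tfrac12|\sigma u-W_2B_1A_1v|^2+\tfrac12|W_2B_1P|^2+L'.$$

The Hessian of the first term at $\bar\xi$ is at least $-|W_2^\top\mathbf e|I$. The second term has $\xi$-gradient $O(\eta^2\phi)$ and can only decrease $|P|$. The polynomial $L'$ is even in $(A_1,B_1)$ and at least quadratic in $\psi$, so its $(A_1,B_1)$-gradient is $O(\eta^2\phi)$. Finally, $\psi$ obeys (18) with $\mathbf e\mathbf m^\top$ replaced by $EM_1^\top=\mathbf e\mathbf m^\top+O(\eta)$. By (17),

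$$\begin{aligned}
\tfrac{d}{dt}|\xi-\bar\xi|&\le(\dot\phi/\phi+C\vartheta+C\eta)|\xi-\bar\xi|+C\eta^2\phi,\\
\tfrac{d}{dt}|P|&\le C\eta^2\phi,\\
\tfrac{d}{dt}|\psi-\bar\psi|&\le(\delta\dot\phi/\phi+C\vartheta)|\psi-\bar\psi|+C\eta^2\phi^\delta.
\end{aligned}$$

Grönwall's inequality gives (19) with $\eta$ replaced by $CT\eta^2=o(\eta)$. These improved bounds therefore hold on all of $[0,T]$.

Choose $C_0$ so large that $T/2\ge t_1$ and $|\mathbf e|\le\eta^2$ on $[T/2,T]$. On this interval, $u_\perp^\top W_2B_1=O(T\eta^2)$ and $P=O(\alpha+T\eta^2)$. Hence

$$\begin{aligned}
E_{22}&=-(u_\perp^\top W_2B_1)P-u_\perp^\top B_2A_2(W_1v_\perp+B_1P)\\
&=-u_\perp^\top\bar B_2\bar A_2W_1v_\perp+o(\eta^2).
\end{aligned}\tag{20}$$

In particular, $|E_{22}|\lesssim\eta^2$. The first line also shows that the Jacobian of $E_{22}$ is $O(\eta)$ within distance $\eta$ of this part of the trajectory.

On the same interval, the derivative of $E$ in a direction $(A_1',B_1')$ is, up to $o(1)$,

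$$-aW_2B_1'\iota v^\top-(\sigma/a)\,u\iota^\top A_1'.$$

Since $a\asymp1$ and $W_2$ has full row rank, this map onto the first row and column has a bounded right inverse. So $f=|(E_{11},E_{12},E_{21})|$ satisfies $\dot f\le-kf+C\eta|E_{22}|$, with $k$ independent of $C_0$. For large $C_0$ we get $f(T)\lesssim\eta^2$. Thus $L(T)\lesssim\eta^4$, which is the upper bound.

### D.3 Proof of the Lower Bound

Consider (7). Here $\lambda=1$ and $\mathbf e=(e_1,e_2)=(1-ab_1,\ a(\omega b_1-b_2))$. Since $|\mathbf e|\le1$ and $a>0$, we have $b_1\ge0$. By (15),

$$\dot e_1=-(a^2+b_1^2)e_1+(\omega a^2+b_1e_2/a)e_2,\qquad \dot e_2=\omega a^2e_1+\Lambda(t)e_2,\qquad \dot b_2=ae_2,$$

for a continuous function $\Lambda$. While $e_1>0$, the second equation gives $e_2\ge0$. The first then gives $\dot e_1\ge-(a^2+b_1^2)e_1$, so $e_1$ never vanishes. Therefore $\mathbf e$, $\mathbf b$ and $\mathbf m=(\delta+ab_1,\ ab_2)$ are entrywise nonnegative for all time.

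Take $k_1$ small in terms of $\omega$. By (16), $e_1\gtrsim1$ and $e_2=\omega\phi^2/4+O(\phi^4)+o(1)\gtrsim1$ on $[t_1-2,t_1]$. Hence $m_2\gtrsim1$ on $[t_1-1,t_1]$.

The first row $\mathbf c$ of $\bar A_2$ and the first column $\mathbf d$ of $\bar B_2$ satisfy $\dot{\mathbf d}=\mathbf e\mathbf m^\top\mathbf c$ and $\dot{\mathbf c}=\mathbf m\mathbf e^\top\mathbf d$. Consider the solution with $\mathbf c(0)=(1,0)$ and $\mathbf d(0)=0$. All its entries are nonnegative and nondecreasing. Comparison with the system that keeps only $c_1$ and $d_1$ gives

$$c_1,d_1\ge\sinh\int_0^te_1m_1=\sinh(\delta t+O(1))\gtrsim\alpha^{-\delta}\qquad\text{on }[t_1-1,t_1].$$

Since $\dot d_2\ge e_2m_1c_1$ and $\dot c_2\ge m_2e_1d_1$, we obtain $c_2d_2\gtrsim\alpha^{-2\delta}$ for all $t\ge t_1$.

Now condition on all initial entries except the standard Gaussian $A_2(0)_{11}/\alpha$. At time $T$, the main term of (20) is $-\delta(\bar B_2\bar A_2)_{22}$. It is a quadratic polynomial in this Gaussian, and its leading coefficient has magnitude $\delta\alpha^2c_2d_2\gtrsim\eta^2$. A monic quadratic is at most $\epsilon^2$ in absolute value only within distance $\epsilon$ of one of its two complex roots, which is a set of length at most $4\epsilon$. Consequently $|E_{22}(T)|\gtrsim\eta^2$ outside a further event of probability $\varepsilon/2$.

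Finally, Lemma A.1 gives $|\theta(t)-\theta(T)|\lesssim\eta^2\sqrt t$. Since the Jacobian of $E_{22}$ is $O(\eta)$, this block changes by at most $C\eta^3\sqrt t$ for $T\le t\le k\eta^{-2}$. For small $k$, the change is at most half of $|E_{22}(T)|$. Hence $L(t)\gtrsim\eta^4=\alpha^{4-4\delta}$ for all $t\le k\alpha^{-(2-2\delta)}$. ∎
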